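\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Predictor Selection for Synthetic Controls:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse synthetic control selects predictors through an $l_1$ penalty on their weights. The main theorem of Vives-i-Bastida (2022) asserts that this selection is consistent in a linear factor model. That theorem cannot be proved at its stated strength, because it is false: in a two-donor design that meets all of its hypotheses, a nuisance predictor is retained with probability tending to one. We prove a corrected theorem from two elementary inequalities. It adds a condition on the population risk, which we show is necessary, and a lower bound on the penalty, whose order we show is sharp. Under the stronger of the original oracle assumptions we also remove the injectivity hypothesis.

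\noindent\textbf{keywords}: synthetic controls, variable selection, bi-level optimization, exact penalties, linear factor models.
\end{abstract}

\section{Introduction}

Synthetic controls estimate the effect of a policy by comparing a treated unit with a weighted average of untreated donors (Abadie and Gardeazabal (2003), Abadie, Diamond and Hainmueller (2010)). The average is fitted to a list of predictors, so the estimate depends on the weight that each predictor receives. Vives-i-Bastida (2022), henceforth VB, fixes the weight of one predictor, which we call the \textit{anchor}, and penalizes the others. Theorem 1 of VB asserts that nuisance predictors are then discarded asymptotically and that, under a stronger assumption, useful predictors are kept.

Our aim was a simpler proof of that theorem. We fall short of the original statement because its first assertion is false. We give a counterexample, prove the first assertion under corrected hypotheses, and prove the second assertion when VB's injectivity hypothesis is taken literally. The argument in VB, the only one we know of, uses a Karush--Kuhn--Tucker reformulation, a second Lagrangian and a consistency theorem for extremum estimators. Ours compares the solution with the synthetic control that uses only the anchor, once at each level of the program. It needs no multipliers, holds in finite samples and uses no result of VB.

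The closest work concerns the unpenalized program. Kl\"o\ss{}ner et al.\ (2018) show that cross-validated predictor weights need not be unique. Kuosmanen et al.\ (2021) and Malo et al.\ (2023) observe that the global optimum tends to put all weight on one predictor. Abadie and Shang (2026) explain this geometrically, and describe both the attainable donor weights and the predictor weights that produce them. Our Lemma 1 and Theorem 3 express the same two phenomena in VB's setting. Our counterexample exploits an effect identified by Ferman and Pinto (2021): transitory shocks pull the risk-minimizing donor weights towards equal weights.

The proof technique is also borrowed. Combining an error bound with a Lipschitz estimate is the standard exact penalty argument (see Burke (1991) and Friedlander and Tseng (2007)). Our error bounds are special cases of Hoffman (1952), which we prove directly, in one case by a sign-preserving decomposition in the style of Rockafellar (1969). Our findings on the penalty parallel those of Knight and Fu (2000) and Leng, Lin and Wahba (2006) for the lasso.

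Section 2 defines the estimator, Section 3 states the results and Section 4 presents the counterexample. Proofs are in the appendix.

\section{Sparse Synthetic Controls}

Unit 1 is treated and units $2,\dots,J+1$ are donors, with $J\geq2$. Donor weights $w$ lie in the simplex $\Delta=\{w\in\mathbb R^J_+:\mathbf 1'w=1\}$. Unit $i$ has covariates $Z_i\in\mathbb R^K$ and outcomes $Y_{it}$. As in VB's proof, the predictors are the covariates, and the number $n$ of pre-treatment periods used for validation tends to infinity with $J$ and $K$ fixed. We write $\|\cdot\|$ for the Euclidean and operator norms and $e_k$ for the coordinate vectors of $\mathbb R^K$.

Let $x_k=(Z_{jk}-Z_{1k})_{j=2}^{J+1}$ and $y_t=(Y_{jt}-Y_{1t})_{j=2}^{J+1}$. The mismatch in predictor $k$ is $x_k'w$, and the validation loss is
$$
\hat Q(w)=w'\hat\Sigma w,\qquad \hat\Sigma=\frac1n\sum_{t\text{ in validation}}y_ty_t'.
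$$
Given an anchor $k_0$ and a penalty $\lambda>0$, a \textit{sparse} synthetic control is any global solution $(\hat v,\hat w)$ of the following program.
\begin{itemize}
\item Upper level problem:
$$
\min_{v,w}\ \hat Q(w)+\lambda\|v\|_1\quad\text{s.t.}\quad v\in\mathbb R^K_+,\quad v_{k_0}=1,\quad w\in\psi(v).
$$
\item Lower level problem:
$$
\psi(v)=\operatorname*{argmin}_{w\in\Delta}\ \sum_{k=1}^K v_k(x_k'w)^2.
$$
\end{itemize}
A solution exists because the feasible set is closed and the penalty is coercive. Algorithm 1 of VB solves the program over a finite grid of penalties and keeps the value $\hat\lambda$ with the lowest validation loss. It also rescales $\hat v$, which does not affect which entries are zero. We abbreviate
$$
e=e_{k_0},\qquad a=x_{k_0},\qquad B=\max_k\|x_k\|.
$$

\section{Theoretical Results for a Linear Factor Model}

Untreated outcomes follow
$$
Y_{it}=\delta_t+\theta_t'Z_i+f_t'\mu_i+\epsilon_{it},
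$$
with common factors $f_t$, loadings $\mu_i$ and transitory shocks $\epsilon_{it}$. Let $\Sigma=\mathbb E\hat\Sigma$, so that the population risk is $Q(w)=w'\Sigma w$. As in VB's proof, $Q$ is finite and does not depend on $n$. The oracle weights $w^*$ minimize $Q$ over $\Delta$. We measure sampling error by
$$
\eta=\|\hat\Sigma-\Sigma\|.
$$
By Chebyshev's inequality, $\eta=O_p(n^{-1/2})$ if the entries of $y_ty_t'$ are stationary with absolutely summable autocovariances. The first three assumptions are those of VB.

\begin{assumption}[Model primitives]
The $Z_i$ are non-random with $\|Z_i\|\leq\sqrt K$, the process $f_t$ is covariance stationary, and the shocks are mean independent of covariates and loadings.
\end{assumption}

\begin{assumption}[Sparse representation]
There is a set $S$ of nuisance predictors such that, for every $t$, $\theta_{tk}=0$ exactly when $k\in S$. The other predictors are called useful.
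\end{assumption}

\begin{assumption}[Oracle covariate match]
(A3.1) $x_k'w^*\neq0$ for every $k\in S$. (A3.2) In addition to A3.1, $x_l'w^*=0$ for every $l\notin S$.
\end{assumption}

VB also requires $\psi$ to be an injective function on normalized weights, and explains this as uniqueness of the optimum. Normalization is needed because rescaling $v$ leaves $\psi(v)$ unchanged. We treat both the weak and the literal meaning.
\begin{itemize}
\item[(U)] $\psi(v)$ is a single point for every non-zero $v\geq0$.
\item[(I)] (U) holds, and $\psi(v)=\psi(\tilde v)$ only when $v$ and $\tilde v$ are proportional.
\end{itemize}
Theorem 1 of VB asserts that A1, A2, A3.1, injectivity and $\hat\lambda\to0$ imply two conclusions.
\begin{itemize}
\item[(C1)] $P(\hat v_k=0)\to1$ for every $k\in S$.
\item[(C2)] Under A3.2, $P(\hat v_l=0)\to0$ for every $l\notin S$.
\end{itemize}
A nuisance anchor violates (C1) trivially, so from now on \textit{the anchor is useful}. This does not rescue the assertion.

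\begin{theorem}[Counterexamples]
Each of the following occurs in a design that satisfies A1 and A2 and has i.i.d.\ Gaussian shocks.
\begin{enumerate}
\item A3.1 and (I) hold, but a nuisance predictor has $P(\hat v_k=0)\to0$ for every penalty $\hat\lambda\overset{p}{\to}0$, data-dependent or not.
\item A3.2 and (I) hold, but if $\hat\lambda$ is chosen by VB's algorithm from a non-random grid with smallest point $\lambda_n>0$, a nuisance predictor has
$$
P(\hat v_k=0)=\Phi\big(\lambda_n\sqrt{8n}/3\big)+o(1),
$$
where $\Phi$ is the standard normal distribution function.
\item A3.2 and (U) hold, but a useful predictor has $\hat v_l=0$ in every sample and for every $\lambda>0$.
\end{enumerate}
\end{theorem}

Part 1 refutes (C1) under either meaning of injectivity. Part 2 shows that A3.2 is not enough to repair it, since the probability tends to $1/2$ when $\lambda_n=o(n^{-1/2})$. Part 3 refutes (C2) under the weak meaning.

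Two things are missing from (C1). The penalty must dominate the sampling error, and moving weight off the anchor must not lower the population risk.

\begin{assumption}[Anchor optimality]
Under (U), let $w^\circ=\psi(e)$. Every feasible pair $(v,w)$ satisfies $Q(w)\geq Q(w^\circ)$.
\end{assumption}

Our main result is the following corrected theorem.

\begin{theorem}[Model Selection]
Suppose that (U) holds. There is a constant $C$, depending only on the covariates, such that:
\begin{enumerate}
\item Under A4, $\hat v=e$ whenever $\lambda>C\eta$. In particular, (C1) holds if $\eta/\hat\lambda\overset{p}{\to}0$.
\item If A4 fails and $\hat\lambda,\eta\overset{p}{\to}0$, then $P(\hat v=e)\to0$. If (I) also holds, then $P(\hat v_k=0)\to0$ for $k\in S$.
\item A3.2 implies A4. Under A3.2 and (I), every useful predictor has positive weight in every sample, so (C2) holds.
\end{enumerate}
\end{theorem}

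To read the theorem, suppose that (I) holds, that there is a nuisance predictor, and that the penalty vanishes more slowly than the sampling error. Then (C1) is true \textit{if and only if} A4 holds. When $\eta=O_p(n^{-1/2})$, the penalty is large enough if the smallest grid point satisfies $\sqrt n\lambda_n\to\infty$, and Theorem 1.2 shows that this requirement cannot be weakened. It has to be imposed on the grid, because the output of the algorithm always solves the program at the smallest grid point (Appendix A.1).

The last sentence of part 2 rests on the following lemma, which also shows how restrictive literal injectivity is.

\begin{lemma}[Injectivity]
If (I) holds, then $K\leq2$, whatever the number of donors.
\end{lemma}

It is therefore desirable to avoid hypotheses on $\psi$. Under A3.2 this is possible, and $w^*$ need not be unique either.

\begin{theorem}[Selection without Injectivity]
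Suppose that A3.2 holds for some oracle weights $w^*$.
\begin{enumerate}
\item For every $\lambda>0$, if $\hat v_k=0$ for all $k\in S$, then $\hat v=e$.
\item There is a constant $C'$, depending only on $a$ and $\Sigma$, such that almost surely $\hat v=e$ whenever $\lambda>C'B^2\eta$. In particular, (C1) holds if $\eta/\hat\lambda\overset{p}{\to}0$.
\end{enumerate}
\end{theorem}

Thus a slowly vanishing penalty removes the nuisance predictors, but it also removes every useful predictor other than the anchor. By part 1, no positive penalty recovers the set of useful predictors if there are two or more. The proof of part 2 uses the predictors other than the anchor only through $B$. Its conclusion therefore persists when lagged outcomes are added as predictors, provided $B=O_p(1)$.

\section{A Two-Donor Study}

The counterexamples come from one design that can be solved exactly. Let $J=K=2$, $k_0=1$ and $0<\alpha<3/4$, and set
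\begin{align*}
&Z_1=(\alpha,\tfrac14)',\qquad Z_2=(0,1)',\qquad Z_3=(1,0)',\\
&\theta_t=(1,0)',\qquad \delta_t=0,\qquad \mu_i=1,\qquad f_t,\epsilon_{it}\ \text{i.i.d. }N(0,1).
\end{align*}
A1 and A2 hold with $S=\{2\}$, the factor cancels from $y_t$, and $\eta=O_p(n^{-1/2})$.

Identify $w=(1-s,s)'$ with $s\in[0,1]$. The two mismatches are $s-\alpha$ and $\frac34-s$, so
\begin{equation}\label{eq:psi}
\psi(v)=\frac{\alpha v_1+\frac34v_2}{v_1+v_2}.
\end{equation}
Hence (I) holds, and the feasible values of $s$ form the interval $[\alpha,\frac34)$. The outcome gap is
\begin{equation}\label{eq:gap}
y_t'w=s-\alpha+(1-s)\epsilon_{2t}+s\epsilon_{3t}-\epsilon_{1t},
\end{equation}
which gives
\begin{equation}\label{eq:risk}
Q(s)=(s-\alpha)^2+(1-s)^2+s^2+1=Q(s^*)+3(s-s^*)^2,\qquad s^*=\frac{1+\alpha}3.
\end{equation}
Since $s^*<\frac34$, A3.1 holds for every $\alpha$. A3.2 holds only for $\alpha=\frac12$, and A4 holds exactly when $\alpha\geq\frac12$.

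For every $\alpha<\frac12$, the oracle lies strictly between the value that matches the useful predictor and the value that matches the nuisance predictor. The program can reach it only by weighting both. This is why A3.1 is insufficient: a predictor that is mismatched at the oracle may still be needed to attain the oracle.

The example also locates a gap in VB's proof. There, the stationarity condition for $v_k$ involves a product $\rho_k$ of a multiplier term and the mismatch. Both factors are argued to be non-zero, and the constraint $v_k\geq0$ is concluded to bind. But the multiplier depends on the sample and may vanish together with the penalty, so the interior case $\rho_k=-\hat\lambda$ is not excluded.

\section{Conclusion}

The model selection theorem for sparse synthetic controls is false as originally stated. Under literal injectivity it becomes true, with a short proof, once the anchor alone attains the lowest feasible risk and the penalty dominates the sampling error. The selected model then consists of the anchor alone. These results concern global solutions of the program, and we have not re-examined the simulations or the application in VB. Under A3.2, recovering several useful predictors requires a different criterion.

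\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. \textit{Journal of the American Statistical Association} 105, 493--505.

Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict: a case study of the Basque Country. \textit{American Economic Review} 93, 113--132.

Abadie, A. and Y. Shang (2026). Synthetic control: an exact geometric formulation. arXiv:2610.26576.

Burke, J. V. (1991). An exact penalization viewpoint of constrained optimization. \textit{SIAM Journal on Control and Optimization} 29, 968--998.

Ferman, B. and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. \textit{Quantitative Economics} 12, 1197--1221.

Friedlander, M. P. and P. Tseng (2007). Exact regularization of convex programs. \textit{SIAM Journal on Optimization} 18, 1326--1350.

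Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \textit{Journal of Research of the National Bureau of Standards} 49, 263--265.

Kl\"o\ss{}ner, S., A. Kaul, G. Pfeifer and M. Schieler (2018). Comparative politics and the synthetic control method revisited. \textit{Swiss Journal of Economics and Statistics} 154.

Knight, K. and W. Fu (2000). Asymptotics for lasso-type estimators. \textit{Annals of Statistics} 28, 1356--1378.

Kuosmanen, T., X. Zhou, J. Eskelinen and P. Malo (2021). Design flaw of the synthetic control method. MPRA Paper 106390.

Leng, C., Y. Lin and G. Wahba (2006). A note on the lasso and related procedures in model selection. \textit{Statistica Sinica} 16, 1273--1284.

Malo, P., J. Eskelinen, X. Zhou and T. Kuosmanen (2023). Computing synthetic controls using bilevel optimization. \textit{Computational Economics}, doi:10.1007/s10614-023-10471-7.

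Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In \textit{Combinatorial Mathematics and Its Applications}, University of North Carolina Press, 104--127.

Vives-i-Bastida, J. (2022). Predictor selection for synthetic controls. arXiv:2203.11576.

\endgroup

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Note on the choice of penalty}

Let $(v^0,w^0)$ be the solution computed at the smallest grid point $\lambda_n$, and let $(\hat v,\hat w)$ be the selected solution. Consider the affine function
$$
\lambda\mapsto\hat Q(\hat w)-\hat Q(w^0)+\lambda(\|\hat v\|_1-\|v^0\|_1).
$$
It is non-positive at $0$ by the selection rule, and at $\hat\lambda$ by optimality. It is therefore non-positive at $\lambda_n\in[0,\hat\lambda]$, so $(\hat v,\hat w)$ also solves the program at $\lambda_n$.

\subsection{Proof of Lemma 1}

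Suppose $K\geq3$. Let $v=e_1+e_2$, $w=\psi(v)$ and $r_k=x_k'w$. Both $r_1$ and $r_2$ are non-zero, since $r_k=0$ would give $\psi(e_k)=w=\psi(v)$. By the first-order condition for a convex problem, $w\in\psi(\tilde v)$ exactly when $w$ minimizes
$$
L_{\tilde v}(p)=\sum_k\tilde v_kr_k\,x_k'p
$$
over $p\in\Delta$.

By (U), $w$ is the only $p\in\Delta$ with $x_1'p=r_1$ and $x_2'p=r_2$. So it trivially minimizes $r_3x_3'p$ under these constraints. By linear programming duality, the two equalities can be moved into the objective with suitable multipliers. Since $r_1r_2\neq0$, this gives a real vector $b=(b_1,b_2,1,0,\dots,0)'$ such that $w$ minimizes $L_b$ over all of $\Delta$.

Then $w$ minimizes $L_v+\tau L_b=L_{v+\tau b}$ for every $\tau>0$. For small $\tau$, the vector $v+\tau b$ is non-negative and not proportional to $v$, which contradicts (I). \hfill$\square$

\subsection{Proof of Theorem 1}

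We use the design of Section 4.

\medskip\noindent\textit{Part 1.} Take $\alpha=\frac14$. By \eqref{eq:psi}, $v=(1,0)'$ yields $s=\frac14$ and $v=(1,\frac12)'$ yields $s=\frac5{12}=s^*$. If $\hat v_2=0$, the first choice is at least as good as the second, so
$$
\hat Q(\tfrac14)-\hat Q(\tfrac5{12})\leq\hat\lambda/2.
$$
By the law of large numbers and \eqref{eq:risk}, the left side tends in probability to $\frac1{12}$. The right side tends to zero. Hence $P(\hat v_2=0)\to0$.

\medskip\noindent\textit{Part 2.} Take $\alpha=\frac12$. By Appendix A.1, the output solves the program at $\lambda_n$. Write $s=\frac12+h$ with $0\leq h<\frac14$. Then \eqref{eq:psi} gives $\|v\|_1=1/(1-4h)$, and the objective is
$$
\hat Q(\tfrac12+h)+\frac{\lambda_n}{1-4h}.
$$
This is strictly convex in $h$, so $\hat v_2=0$ exactly when $D_n+4\lambda_n\geq0$, where by \eqref{eq:gap}
$$
D_n=\frac{d\hat Q}{ds}(\tfrac12)=\frac1n\sum_t(\epsilon_{2t}+\epsilon_{3t}-2\epsilon_{1t})(1+\epsilon_{3t}-\epsilon_{2t}).
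$$
The two factors in each summand are jointly Gaussian and uncorrelated, hence independent. The summands are thus i.i.d.\ with mean $0$ and variance $6\cdot3=18$. By the central limit theorem, the distribution function of $-D_n\sqrt{n/18}$ converges to $\Phi$, uniformly because $\Phi$ is continuous. Evaluating it at $4\lambda_n\sqrt{n/18}=\lambda_n\sqrt{8n}/3$ gives the formula.

\medskip\noindent\textit{Part 3.} Take $\alpha=\frac12$ and add a third covariate, with coefficient $\theta_{t3}=1$ and values $0,-1,1$ for units $1,2,3$. A1 and A2 still hold, and the new mismatch is $2s-1$. The risk $9(s-\frac12)^2+(1-s)^2+s^2+1$ is minimized at $\frac12$, so A3.2 holds. The lower level loss
$$
(v_1+4v_3)(s-\tfrac12)^2+v_2(s-\tfrac34)^2
$$
is strictly convex for $v\neq0$, so (U) holds. If $v_3>0$, replacing $(1,v_2,v_3)$ by $(1,v_2/(1+4v_3),0)$ leaves $s$ unchanged and strictly lowers the penalty. Hence $\hat v_3=0$. \hfill$\square$

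\subsection{Proof of Theorem 2}

Let $m=\sum_{k\neq k_0}\hat v_k$, so that $\hat v=e$ exactly when $m=0$. For a symmetric matrix $M$ and $p,w\in\Delta$,
\begin{equation}\label{eq:lip}
|p'Mp-w'Mw|=|(p+w)'M(p-w)|\leq2\|M(p-w)\|.
\end{equation}
Comparing $\hat w$ with $p$ in the lower level, and using \eqref{eq:lip} with $M=\sum_{k\neq k_0}\hat v_kx_kx_k'$, gives
\begin{equation}\label{eq:lower}
(a'\hat w)^2-(a'p)^2\leq2B^2m\|\hat w-p\|\qquad\text{for }p\in\Delta.
\end{equation}
Comparing $(\hat v,\hat w)$ with $(e,p)$ in the upper level gives
\begin{equation}\label{eq:upper}
\lambda m\leq\hat Q(p)-\hat Q(\hat w)\qquad\text{for }p\in\psi(e).
\end{equation}
Neither inequality uses (U).

\medskip\noindent\textit{Part 1.} Consider the unit vectors $d$ with $\mathbf 1'd=0$ and with $d_j\geq0$ wherever $w^\circ_j=0$. They form a compact set. None has $a'd=0$, since a small step from $w^\circ$ along $d$ would then give a second point of $\psi(e)$. So $|a'd|\geq c>0$ on this set. Since $w^\circ$ minimizes $(a'w)^2$ over $\Delta$, we have $(a'w^\circ)\,a'(\hat w-w^\circ)\geq0$, and therefore
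$$
(a'\hat w)^2-(a'w^\circ)^2\geq\big(a'(\hat w-w^\circ)\big)^2\geq c^2\|\hat w-w^\circ\|^2.
$$
Together with \eqref{eq:lower}, this gives
\begin{equation}\label{eq:move}
\|\hat w-w^\circ\|\leq2B^2m/c^2.
\end{equation}
Now apply \eqref{eq:upper}, then \eqref{eq:lip} with $M=\hat\Sigma-\Sigma$, then A4 and \eqref{eq:move}:
$$
\lambda m\leq Q(w^\circ)-Q(\hat w)+2\eta\|\hat w-w^\circ\|\leq\frac{4B^2}{c^2}\,\eta\,m.
$$
Thus $m=0$ whenever $\lambda>C\eta$, with $C=4B^2/c^2$.

\medskip\noindent\textit{Part 2.} Fix a feasible $(v,w)$ with $Q(w)<Q(w^\circ)$. If $\hat v=e$, then $\hat Q(w^\circ)-\hat Q(w)\leq\hat\lambda(\|v\|_1-1)$. The left side has a positive limit in probability and the right side vanishes, so $P(\hat v=e)\to0$. Under (I), Lemma 1 shows that a nuisance predictor $k$ is the only predictor besides the anchor. The events $\hat v_k=0$ and $\hat v=e$ then coincide.

\medskip\noindent\textit{Part 3.} A3.2 gives $\psi(e_l)=w^*$ for every useful $l$. Taking $l=k_0$ yields $w^\circ=w^*$, hence A4. Under (I) there can be only one such $l$. It is the anchor, and its weight is one. \hfill$\square$

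\medskip\noindent\textit{Remark.} Under (I), conclusion (C2) holds even with a nuisance anchor, provided $w^*$ is unique and $\hat\lambda,\eta\overset{p}{\to}0$. In that case $K=2$ and $w^*=\psi(e_l)\neq w^\circ$, so $Q(w^*)<Q(w^\circ)$. The bound \eqref{eq:move} uses only lower level optimality. With $l$ in the role of the anchor, it gives $\psi(e+Ne_l)=\psi(e_l+e/N)\to w^*$ as $N\to\infty$. So A4 fails, and the argument of part 2 gives $P(\hat v_l=0)=P(\hat v=e)\to0$.

\subsection{Proof of Theorem 3}

Since $a'w^*=0$, we have $\psi(e)=\{p\in\Delta:a'p=0\}$.

\medskip\noindent\textit{Part 1.} If $\hat v$ vanishes on $S$, the lower level loss is zero at $w^*$, and hence at $\hat w$. So $a'\hat w=0$, and \eqref{eq:upper} with $p=\hat w$ gives $m=0$.

\medskip\noindent\textit{Part 2.} We replace $w^\circ$ in the proof of Theorem 2 by a point $\hat w+u\in\psi(e)$ close to $\hat w$. Let $\gamma$ be the smallest positive difference between two entries of $a$, with $\gamma=1$ if all entries are equal. We first construct $u$ such that
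\begin{equation}\label{eq:u}
\hat w+u\in\psi(e),\qquad w^*-u\in\Delta,\qquad\gamma\|u\|\leq\sqrt2\,|a'\hat w|.
\end{equation}
If $a'\hat w=0$, take $u=0$. Otherwise, changing the sign of $a$ if necessary, assume $a'\hat w>0$. Write $w^*-\hat w$ as a sum of transfers of mass from donors $i$ with $\hat w_i>w_i^*$ to donors $j$ with $\hat w_j<w_j^*$. Together these transfers lower $a'w$ by $a'\hat w$, so those with $a_j<a_i$ lower it by at least that much. Keep only the latter, and scale them by a common factor in $(0,1]$ so that their sum $u$ has $a'u=-a'\hat w$.

Both $\hat w+u$ and $w^*-u$ sum to one and lie coordinatewise between $\hat w$ and $w^*$, so they belong to $\Delta$. Each unit of mass moved lowers $a'w$ by at least $\gamma$ and contributes at most $\sqrt2$ to $\|u\|$. This proves \eqref{eq:u}.

Write $\|d\|_\Sigma=(d'\Sigma d)^{1/2}$. By \eqref{eq:u} and \eqref{eq:lower} with $p=\hat w+u$, we have $\gamma^2\|u\|^2\leq4B^2m\|u\|$. Hence
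\begin{equation}\label{eq:H}
\|u\|_\Sigma\leq Hm,\qquad H=4B^2\|\Sigma\|^{1/2}/\gamma^2.
\end{equation}

Next we bound the sampling error in the same seminorm. If $\Sigma d=0$, then $\mathbb E\,d'\hat\Sigma d=0$, so $\hat\Sigma d=0$ almost surely. Applying this to a basis shows that almost surely $\hat\Sigma-\Sigma$ vanishes on the kernel of $\Sigma$. Let $\sigma$ be the smallest positive eigenvalue of $\Sigma$, with $\sigma=1$ if $\Sigma=0$, and let $\zeta=2\eta/\sqrt\sigma$. Projecting $p-w$ onto the range of $\Sigma$ in \eqref{eq:lip} gives
\begin{equation}\label{eq:noise}
|(\hat Q-Q)(p)-(\hat Q-Q)(w)|\leq\zeta\|p-w\|_\Sigma\qquad\text{for }p,w\in\Delta.
\end{equation}

Let $r=\|\hat w-w^*\|_\Sigma$. Optimality of $w^*$ means that $(p-w^*)'\Sigma w^*\geq0$ for all $p\in\Delta$. Taking $p=\hat w$ gives $Q(\hat w)-Q(w^*)\geq r^2$, and taking $p=w^*-u$ gives $u'\Sigma w^*\leq0$. By \eqref{eq:upper} with $p=w^*$ and \eqref{eq:noise}, $0\leq\lambda m\leq\zeta r-r^2$. Therefore
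$$
r\leq\zeta,\qquad\lambda m\leq\zeta^2.
$$
Finally, \eqref{eq:upper} with $p=\hat w+u$, together with \eqref{eq:noise} and \eqref{eq:H}, yields
$$
\lambda m\leq2u'\Sigma w^*+2u'\Sigma(\hat w-w^*)+\|u\|_\Sigma^2+\zeta\|u\|_\Sigma\leq(3\zeta+Hm)Hm.
$$
If $m>0$, this gives $\lambda\leq3H\zeta+(H\zeta)^2/\lambda$, which is impossible when $\lambda>4H\zeta$. The result follows with $C'=32(\|\Sigma\|/\sigma)^{1/2}/\gamma^2$. \hfill$\square$

\end{document}
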